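# Square-Root-Dimension Regret with Generalized Linear Function Approximation, without Optimistic Closure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax regret of episodic reinforcement learning with Bellman complete generalized linear models. With $d$ features, $A$ actions, horizon $H$ and values in $[-1,1]$, it is $\Theta\big(H\sqrt{dT\min\{d,\ln A\}}\big)$ once the number of episodes $T$ exceeds a polynomial in the problem parameters. The upper bound has no logarithmic factor in $T$, and its constant does not depend on the link function. It needs neither linear dynamics nor closure under exploration bonuses. The lower bound already holds for the identity link. The result is statistical: our algorithm is not computationally efficient.

## 1 Introduction

A linear bandit with $d$ features and $A$ arms can be learned with regret of order $\sqrt{dT\ln A}$. A tabular MDP, which has one feature per state-action pair, also admits regret growing as $\sqrt{dT}$. For reinforcement learning with general features, the published regret bounds known to us grow at least as $d\sqrt T$. They are called minimax optimal, but the matching lower bounds use exponentially many actions.

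This discrepancy is visible in the work of Wang, Wang, Du and Krishnamurthy (2019). They prove a regret bound of $\tilde O(H\sqrt{d^3T})$ for generalized linear models (GLMs) under *optimistic closure*, which requires the Bellman backup of every upper confidence bound to lie in the model. They point out that their bound is polynomially suboptimal on tabular problems, and that batch reinforcement learning needs a weaker assumption. That assumption is *Bellman completeness*, which concerns only the backups of the model's own functions.

We close both gaps together. Under Bellman completeness alone, and for every link satisfying their regularity conditions, we obtain regret $O(H\sqrt{dT\ln A})$ after a polynomial burn-in. We also prove a matching lower bound.

The bandit route to $\sqrt d$ puts a separate confidence interval on each action and explores until all intervals are short. That route is unavailable here, because the widths have no backups in the model and the learner cannot plan to reach the places where they are large. We instead perturb the value estimates by Gaussian noise that dominates the error the next estimate will have. Convexity then shows that the perturbed policies collect the data needed to control that error. The perturbation has $dH$ coordinates, but it can influence an episode only through $H$ actions, so it costs only $H\ln A$ nats.

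## 2 Preliminaries

An episodic MDP has a measurable state space $\mathcal S$, an action set of finite size $A\ge2$, and horizon $H$. Each episode starts at $s_1\sim\mu$. At step $h$, the pair $(r_h,s_{h+1})$ is drawn from an unknown law depending on $(h,s_h,a_h)$. We use the usual notation $Q_h^\pi,V_h^\pi,Q_h^\star,V_h^\star$, and write $V^\pi=\mathbb E_\mu V_1^\pi$ and $\Delta(\pi)=V^\star-V^\pi$. The regret is
$$\mathrm{Reg}(T)=TV^\star-\mathbb E\sum_{t=1}^T\sum_{h=1}^Hr_{t,h}.$$

We assume $|r_h|\le1$ and $|Q_h^\pi|\le1$ for all $\pi$. This is the normalization of Zanette et al. (2020), with bounded noise. It includes nonnegative rewards that sum to at most one from every starting point, as in Wang et al. (2019).

### 2.1 Q-values and function approximation

We are given bounded feature maps $\phi_h(s,a)\in\mathbb R^d$ and compact convex sets $\Theta_h\subset\mathbb R^d$ with $0$ in their interiors. We assume $|\langle\phi_h,\theta_h\rangle|\le B$ for all $\theta_h\in\Theta_h$. For a known link $f:[-B,B]\to\mathbb R$, the model is
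$$\mathcal G_h=\{f(\langle\phi_h(\cdot,\cdot),\theta_h\rangle):\theta_h\in\Theta_h\},\qquad \mathcal G_{H+1}=\{0\}.$$

**Assumption 1.** The link satisfies $0<\kappa\le f'\le K$, and $f'$ is $M$-Lipschitz.

A decreasing link reduces to this case by a change of signs. We may assume that the features at each step span $\mathbb R^d$; otherwise we restrict to their span, and smaller dimensions change nothing below. By John's theorem, a linear change of coordinates then gives
$$\|\phi_h\|\le1,\qquad \|v\|\le\sqrt d\,\sup_{s,a}|\langle\phi_h(s,a),v\rangle|\quad\text{for all }v\in\mathbb R^d.\tag{1}$$

Put $p=dH$ and $\Theta=\prod_h\Theta_h\subset\mathbb R^p$. We view $\phi_h$ as a vector in $\mathbb R^p$ supported on block $h$, and write $x_h=\phi_h(s_h,a_h)$. For $\theta\in\Theta$ define
$$Q_{\theta,h}=f(\langle\phi_h,\theta\rangle),\qquad V_{\theta,h}=\max_aQ_{\theta,h}(\cdot,a),\qquad \psi_{\theta,h}=f'(\langle\phi_h,\theta\rangle)\,\phi_h.$$
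All three are zero at step $H+1$. The greedy policy $\pi_\theta$ breaks ties in favor of the lexicographically largest feature vector. We omit $h$ when the argument determines it.

### 2.2 Expressivity assumption: Bellman completeness

Let $\mathcal T_hQ(s,a)=\mathbb E[r_h+\max_{a'}Q(s_{h+1},a')\mid s_h=s,a_h=a]$.

**Assumption 2 (Bellman completeness).** For every $h\le H$ and $g\in\mathcal G_{h+1}$, we have $\mathcal T_hg\in\mathcal G_h$.

Optimistic closure implies this assumption, by setting the bonus to zero. Tabular MDPs, linear MDPs and linear Bellman complete MDPs satisfy it with the identity link and $\Theta_h=\{v:\sup|\langle\phi_h,v\rangle|\le H-h+1\}$.

Under Assumption 2, each $\theta$ has a unique $\theta^+\in\Theta$ with $Q_{\theta^+,h}=\mathcal T_hQ_{\theta,h+1}$ for all $h$. Also $Q^\star=Q_{\theta^\star}$ for some $\theta^\star\in\Theta$. We write
$$\delta(\theta)=\theta-\theta^+,\qquad \mathcal E_h(\theta)=Q_{\theta,h}-Q_{\theta^+,h},\qquad y_h(\theta)=Q_\theta(s_h,a_h)-r_h-V_\theta(s_{h+1}).$$
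The noise $\xi_h(\theta)=y_h(\theta)-\mathcal E_h(\theta)(s_h,a_h)$ is conditionally centered, and $|\xi_h(\theta^\star)|\le3$.

### 2.3 Related work

The closest results are those of Wang et al. (2019) and Zanette et al. (2020). The latter prove $\tilde O(Hd\sqrt T)$ regret under linear Bellman completeness, and show that it is optimal for large action sets. Bellman complete GLMs are covered by the frameworks of Jin, Liu and Miryoosefi (2021), Du et al. (2021) and Chen et al. (2022). Those bounds pay both for a structural dimension and for the log-covering number of the class. Like ours, these algorithms for Bellman complete classes are computationally inefficient. For the identity link, Golowich and Moitra (2024) give a polynomial-time algorithm for a constant number of actions, and Fan (2026) gives one for any finite number.

For linear MDPs (Jin et al., 2020) with total reward at most one, He et al. (2023) and Agarwal, Jin and Zhang (2023) obtain $\tilde O(d\sqrt{HT})$ regret after a burn-in. Our bound is smaller when $d\gg H\ln A$. Rates of order $\sqrt{dT}$ are classical for finite-armed linear bandits (Auer, 2002), and Li, Lu and Zhou (2017) extend them to GLMs under a condition on the context distribution.

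Several of our tools have precedents.

- Gaussian perturbation of value estimates goes back to Osband, Van Roy and Wen (2016).
- Experimental design based on Gaussian widths is due to Katz-Samuels et al. (2020). Our sequential design resembles that of Wynn (1970).
- Bounding selection bias by information follows Russo and Zou (2016). The factor $A^H$ comes from the trajectory trees of Kearns, Mansour and Ng (1999).
- We use successor features (Barreto et al., 2017), uncertainty weights in the style of He et al. (2022), and an $\ell_1$ eluder argument in the spirit of Liu et al. (2022).
- Separating the noise of $V^\star$ from a smaller remainder is the reference-advantage idea, used for linear MDPs by He et al. (2023).

## 3 On Bellman completeness

Bellman completeness is strictly weaker than optimistic closure. Take one action, no rewards, a link with $f(0)=0$, and a state $z$ in the unit ball that never moves, with $\phi(z)=z$. Before the last step every function is its own backup, so the model is complete. The bonus $\|z\|$, however, is not a GLM.

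Although completeness says nothing about bonuses, it does give closure for *derivatives* of the model. For the identity link, a version of the next statement appears in Golowich and Moitra (2024).

**Proposition 1 (Tangent closure).** For every $\theta\in\Theta$ and $v\in\mathbb R^p$ there is $v'\in\mathbb R^p$, depending linearly on $v$ and with $\|v'\|\le\sqrt d\,(K/\kappa)\|v\|$, such that for all $h,s,a$,
$$\mathbb E\big[\langle\psi_{\theta,h+1}(s_{h+1},\pi_\theta(s_{h+1})),v\rangle\mid s_h=s,a_h=a\big]=\langle\psi_{\theta^+,h}(s,a),v'\rangle.$$

*Proof.* Fix $h<H$. Let $\mathcal L$ be the space of bounded functions of $s_{h+1}$ whose conditional expectation is linear in $\psi_{\theta^+,h}$. Finite-dimensional function spaces are closed under pointwise limits. Hence $\mathcal L$ is closed under bounded pointwise limits.

Let $\mathcal A_0(s)$ be the set of greedy actions of $\theta$ at step $h+1$. Let $c(s)$ be the common value of $f'(\langle\phi_{h+1}(s,a),\theta\rangle)$ on this set. For $u\in\Theta$, put $\theta_t=\theta+t(u-\theta)\in\Theta$. As $t\downarrow0$,
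$$\frac{V_{\theta_t}(s)-V_\theta(s)}t\longrightarrow c(s)\max_{a\in\mathcal A_0(s)}\langle\phi_{h+1}(s,a),u-\theta\rangle,$$
and the quotients are uniformly bounded.

The conditional expectation of the quotient is $(Q_{\theta_t^+}-Q_{\theta^+})/t$. By the mean value theorem it equals $\langle\psi_{\theta^+,h},(\theta_t^+-\theta^+)/t\rangle$ times a factor tending pointwise to one. So the displayed limit lies in $\mathcal L$. Subtracting the case $u=0$ and rescaling $u$ gives
$$c(s)\max_{a\in\mathcal A_0(s)}\langle\phi_{h+1}(s,a),u\rangle\in\mathcal L\qquad\text{for all }u\in\mathbb R^p.$$

Let $\mathcal A_i(s)$ consist of the actions in $\mathcal A_{i-1}(s)$ that maximize the $i$th feature coordinate. Taking directional derivatives in $u$ at the $i$th basis vector of block $h+1$ transfers the last display from $\mathcal A_{i-1}$ to $\mathcal A_i$. All actions in $\mathcal A_d(s)$ have the feature vector chosen by $\pi_\theta$, which proves existence. Uniqueness gives linearity, and (1) gives the norm bound. ∎

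## 4 Algorithm and main result

Let $\varrho=2+B+K+M+1/\kappa$. For a large universal constant $c$, set
$$\beta=(p\varrho\ln T)^c,\qquad n=\lceil T^{0.9}\rceil,\qquad n_0=\lceil T^{0.85}\rceil,\qquad\alpha=T^{-2/3}.$$

**Hypotheses.** A hypothesis is a pair $\nu=(\theta,F)$. Here $\theta$ ranges over a $T^{-5}$-net of $\Theta$, and $F$ over a $T^{-5}$-net of the $p\times p$ matrices of operator norm at most $\beta$. Call this finite set $\mathcal K_1$. Define
$$U_{\nu,h}(s,a)=F^\top\psi_{\theta,h}(s,a),\qquad U_{\nu,h}(s)=U_{\nu,h}(s,\pi_\theta(s)).$$
The vector $U_\nu$ predicts the sum of the present and future $\psi_\theta$ under $\pi_\theta$. Its temporal difference is
$$Z_h(\nu)=U_\nu(s_h,a_h)-\psi_\theta(s_h,a_h)-U_\nu(s_{h+1}).$$
Let $\bar Z_h(\nu)$ be the conditional mean of $Z_h(\nu)$ given $(s_h,a_h)$.

**Probes.** A vanishing fraction of the episodes, called probes, are used to prune the hypotheses. Before probe $\tau$, form
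$$\Sigma_\tau=\beta^{-2}\Big(I+\sum_{i<\tau}\sum_hx_{i,h}x_{i,h}^\top\Big).$$
Let $\mathcal K_\tau$ consist of the members of $\mathcal K_{\tau-1}$ that pass the three tests below. If none pass, keep $\mathcal K_{\tau-1}$. Then define
$$\bar Q_\tau(s,a)=\max_{\nu\in\mathcal K_\tau}\big\{Q_\theta(s,a)+\|U_\nu(s,a)\|_{\Sigma_\tau^{-1}}\big\},\qquad\bar V_\tau=\max_a\bar Q_\tau(\cdot,a).$$

- **(T1)** For each $h$, $\mathrm{Loss}_h(\theta,\theta)\le\min_{\theta'\in\Theta}\mathrm{Loss}_h(\theta',\theta)+\beta$, where
$$\mathrm{Loss}_h(\theta',\theta)=\sum_{i<\tau}\big(Q_{\theta'}(s_{i,h},a_{i,h})-r_{i,h}-V_\theta(s_{i,h+1})\big)^2.$$
- **(T2)** $\sum_{i<\tau}\mathrm{sl}_i(\theta)\le\sqrt T$, where the slack is
$$\mathrm{sl}_i(\theta)=\sum_h\big[(\bar Q_i-Q_\theta)(s_{i,h},a_{i,h})+(\bar V_i-V_\theta)(s_{i,h})\big].$$
- **(T3)** For all $\|u\|\le T^3$ and $\|v\|_{\Sigma_\tau}\le1$, with $\mathrm{clip}$ denoting projection onto $[-1,1]$,
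$$\Big|\sum_{i<\tau}\sum_h\mathrm{clip}(\langle x_{i,h},u\rangle)\,\langle Z_{i,h}(\nu),v\rangle\Big|\le T^{0.26}.$$

Test (T1) is the confidence set of Jin, Liu and Miryoosefi (2021). A *probe with roll-in $\rho$* draws $h_0$ uniformly from $\{0,\dots,H\}$. It follows $\rho$ for $h_0$ steps and then acts greedily for $\bar Q_\tau$.

**Algorithm 1.** Run $n$ probes whose roll-in is itself greedy for $\bar Q_\tau$. Set $\hat\delta_0\equiv0$. Then, until $T$ episodes have been used, run phases $j=1,2,\dots$ with $N=N_j=2^jn$.

1. **Design.** Set $S_0=I/(\beta^2N)$. For $t=1,\dots,n$, write $\mathcal K_t$ and $\Sigma_t$ for the current set and matrix, and do the following.

   a. Choose any $(\theta_t,F_t)\in\mathcal K_t$, and put
   $$\psi_t=\psi_{\theta_t},\qquad\omega_t=\min\big\{1,\alpha/\|\psi_t\|^2_{S_{t-1}^{-1}}\big\},\qquad\Lambda_t=\Sigma_t+\tfrac NtS_{t-1}.$$

   b. Define a policy $\rho_t$. It draws $g\sim\mathcal N(0,\Lambda_t^{-1})$, observes $s_1$, and follows $\pi_\theta$ for the $\nu\in\mathcal K_t$ that maximizes
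   $$V_\theta(s_1)-\langle U_\nu(s_1),\hat\delta_{j-1}(\theta)\rangle+60\,b_t(\nu,s_1),\tag{2}$$
   where $b_t(\nu,s)=\langle U_\nu(s),g\rangle+\|U_\nu(s)\|_{\Lambda_t^{-1}}$.

   c. Play one episode of $\rho_t$, and set $S_t=S_{t-1}+\sum_h(\omega_t\psi_t\psi_t^\top)(s_h,a_h)$.

   d. Run one probe with roll-in $\rho_t$.

2. **Collection.** Draw $k\in\{n_0,\dots,n\}$ with probability proportional to $1/k$. Play $N$ independent episodes. Each draws $t$ uniformly from $\{1,\dots,k\}$ and follows $\rho_t$. At every step it records $\psi=\psi_t(s_h,a_h)$ and $\omega=\omega_t(s_h,a_h)$.

3. **Estimation.** Summing over all steps of these $N$ episodes, set
$$\hat\Lambda=\Sigma_k+\sum\omega\psi\psi^\top,\qquad\hat\delta_j(\theta)=\hat\Lambda^{-1}\sum\omega\,\psi\,y_h(\theta).$$

The matrices $\Sigma_t$, $S_t$, $\Lambda_t$ and $\hat\Lambda$ are block diagonal.

### 4.1 Main result

**Theorem 1.** There is a universal constant $C$ such that, under Assumptions 1 and 2 and for every $T\ge(dH\varrho)^C$, Algorithm 1 satisfies
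$$\mathrm{Reg}(T)\le C\,H\sqrt{dT\min\{d,\ln A\}}.$$

Since regret never exceeds $2T$, the bound holds for every $T$ after adding $2(dH\varrho)^C$. The link enters only through this burn-in, and the burn-in does not depend on $A$.

Relative to Wang et al. (2019), the theorem weakens the assumption, replaces $d^{3/2}$ by $\sqrt{d\ln A}$, and removes the factor $K/\kappa$ from the leading term. On tabular problems it replaces their $\sqrt{|\mathcal S|^3A^3}$ by $\sqrt{|\mathcal S|A\ln A}$. Returning the policy of a uniformly random episode gives the following.

**Corollary 1.** A policy with expected suboptimality at most $\epsilon$ can be learned from $O(dH^2\ln A/\epsilon^2)+(dH\varrho)^C$ episodes.

The rate in Theorem 1 cannot be improved.

**Theorem 2.** Let $d\ge2$, and let $T$ exceed a suitable polynomial in $d$ and $H$. For every algorithm there are instances satisfying Assumption 2 with the identity link, as follows.

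1. Some linear MDP has regret $\Omega\big(H\sqrt{dT\min\{d,\ln A\}}\big)$.
2. If $H\ge4$ and $d\ge2H\log_2A$, some MDP whose transitions, rewards and features do not depend on $h$ has regret $\Omega(H\sqrt{dT\ln A})$.
3. Under the same conditions, some such MDP with nonnegative rewards summing to at most one has regret $\Omega(\sqrt{dHT\ln A})$.

Part 3 separates Bellman complete models from tabular ones. Under that normalization, tabular MDPs admit a leading term $\tilde O(\sqrt{dT})$ with no polynomial dependence on $H$ (Zhang, Ji and Du, 2021; Zhou et al., 2026).

## 5 Proof sketch

**A corrected value for each hypothesis.** The error of $V_\theta(s_1)$ as a prediction of $V^{\pi_\theta}(s_1)$ is an expected sum of Bellman residuals. To first order, this sum is $\langle U_\nu(s_1),\delta(\theta)\rangle$. The probes make that approximation accurate to $o(T^{-1/2})$ on the policies we play.

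Such accuracy is possible because (T2) forces $U_\nu$ to be small on the data, so that (T3) has little noise. Proposition 1 lets (T3) generalize from one policy to another. The envelope $\bar Q_\tau$ is analyzed by the optimistic decomposition of Wang et al. (2019), but it is never used as a regression target.

**One noise vector for all hypotheses.** The weights $\omega$ limit the influence of each observation. As a result, $\delta(\theta)-\hat\delta_j(\theta)$ is a random vector that does not depend on $\theta$, plus a remainder of $\Lambda_k$-norm at most one. Covering numbers and the curvature of $f$ enter only in controlling this remainder. The common vector is dominated in convex order by a constant multiple of $g$.

**Convexity in place of confidence intervals.** The maximum in (2) is convex in the perturbation. This bounds both the regret of $\rho_t$ and the effect of the next phase's error by two terms. One is half the effect of the previous error. The other is the expected perturbation along the trajectories of $\rho_t$.

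**Wrapping up.** Every policy's trajectory law has density at most $A^H$ relative to uniform play. So the expected perturbation is at most $\sqrt{2H\ln A}$ times its root-mean-square scale along the trajectory. The random choice of $k$ makes this scale $O(\sqrt{dH/N})$, with no logarithm. Summing $N\cdot H\sqrt{d\ln A/N}$ over the doubling phases gives the theorem.

## 6 Discussion

Bellman completeness suffices for the optimal large-$T$ regret with generalized linear models. In our normalization, neither optimistic closure nor linear dynamics improves the worst-case rate by more than a constant factor.

Three questions remain. First, Algorithm 1 enumerates exponentially many hypotheses, and we do not know whether its rate can be reached in polynomial time under Assumption 2. Second, our burn-in polynomial has a very large degree, which we have not tried to reduce. Third, when rewards are nonnegative and sum to at most one, Theorem 1 and part 3 of Theorem 2 differ by a factor $\sqrt H$.

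## Appendix A. Proofs of basic results

We write $a\lesssim b$ for $a\le(p\varrho\ln T)^{O(1)}b$, with a universal exponent. We first fix the constant $c$ in $\beta$. We then take $C$ so large that, for $T\ge(p\varrho)^C$, each of the finitely many hidden factors is at most $T^{1/1000}$.

By (1), $\|\theta\|\le\sqrt pB$. The quantities $|Q_\theta|$, $\|U_\nu\|$ and $\|\Sigma_\tau^{-1}\|$ are all $\lesssim1$. Also $\ln|\mathcal K_1|=O(p^2\ln T)$.

Telescoping along a trajectory of $\pi_\theta$ started at $s_1$ gives
$$V_\theta(s_1)-V_1^{\pi_\theta}(s_1)=\mathbb E\sum_h\mathcal E_h(\theta),\qquad U_\nu(s_1)=\mathbb E\sum_h\big(\psi_{\theta,h}+\bar Z_h(\nu)\big).\tag{3}$$

**Lemma 1.** There is $\nu^\circ=(\theta^\circ,F^\circ)\in\mathcal K_1$ for which $|Q_{\theta^\circ}-Q^\star|$, $\|\delta(\theta^\circ)\|$ and $\|\bar Z_h(\nu^\circ)\|$ are everywhere at most $T^{-4}$.

*Proof.* Let $\theta^\circ$ be the net point nearest to $\theta^\star$. Then $|Q_{\theta^\circ}-Q^\star|$ and $|\mathcal E_h(\theta^\circ)|$ are $\lesssim T^{-5}$. By (1), so is $\|\delta(\theta^\circ)\|$. Hence the ratio
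$$\chi_h=f'(\langle\phi_h,\theta^\circ\rangle)\big/f'(\langle\phi_h,(\theta^\circ)^+\rangle)$$
satisfies $|\chi_h-1|\lesssim T^{-5}$.

Going backward in $h$, define
$$U_h=\psi_{\theta^\circ,h}+\chi_h\,\mathbb E\big[U_{h+1}(s_{h+1},\pi_{\theta^\circ}(s_{h+1}))\mid s_h,a_h\big].$$
By Proposition 1 and induction, $U_h=F^\top\psi_{\theta^\circ,h}$ for some matrix $F$. The recursion gives $\sup\|U_h\|\le K+(1+1/H)\sup\|U_{h+1}\|$, so $\|U_h\|\le3HK$. Thus $\|F\|\le3\sqrt pHK/\kappa\le\beta$ by (1), and $\|\bar Z_h\|\lesssim T^{-5}$. Round $F$ to the net. ∎

For the analysis only, define $W_1=I$ and
$$W_{\tau+1}=W_\tau+\sum_h\frac{x_{\tau,h}x_{\tau,h}^\top}{\|x_{\tau,h}\|_{W_\tau^{-1}}},\qquad\ell_\tau(x)=\|x\|_{W_\tau^{-1}}+\|x\|^2_{\Sigma_\tau^{-1}}.$$
The update uses the features of probe $\tau$ and omits zero vectors.

**Lemma 2.** For at most $T$ probes, $\sum_{\tau,h}\ell_\tau(x_{\tau,h})\lesssim1$. Moreover, for all $u$,
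$$\|u\|_{W_\tau}\le\|u\|+\sum_{i<\tau}\sum_h|\langle x_{i,h},u\rangle|.$$

*Proof.* Each block receives one rank-one update per probe. So $\|W_{\tau+1}\|\le\|W_\tau\|+\|W_\tau\|^{1/2}$, which gives $\|W_\tau\|\le\tau^2$. Each update multiplies the determinant by $1+\|x_{\tau,h}\|_{W_\tau^{-1}}\le2$. Since $z\le2\ln(1+z)$ on $[0,1]$, these norms sum to at most $4p\ln(T+1)$. The same determinant argument applied to $\beta^2\Sigma_\tau$ bounds the other part of $\ell_\tau$.

For the second claim, $|\langle x_{i,h},u\rangle|\le\|x_{i,h}\|_{W_i^{-1}}\|u\|_{W_\tau}$ whenever $i<\tau$. Therefore
$$\|u\|_{W_\tau}^2\le\|u\|^2+\|u\|_{W_\tau}\sum_{i<\tau}\sum_h|\langle x_{i,h},u\rangle|.$$
Divide by $\|u\|_{W_\tau}\ge\|u\|$. ∎

## Appendix B. Proof of Theorem 1

Let $J$ be the first phase with $N_J\ge T$. We analyze the algorithm as if it completed phase $J$, which can only increase its regret. Then $N_j\le2T$, and there are $(J+1)n\lesssim n$ probes. The tail inequalities used here are in Appendix D.

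### B.1 The probes

In this subsection $\rho_\tau$ is the roll-in of probe $\tau$, and $\mathbb E_\tau$ is expectation over that probe given the past. Since $h_0=H$ with probability $1/(H+1)$, we have $\mathbb E_{\rho_\tau}X\le(H+1)\mathbb E_\tau X$ for $X\ge0$.

**Lemma 3.** With probability at least $1-T^{-5}$, the following hold for all $\tau$.

1. $\nu^\circ\in\mathcal K_\tau$, and $\sum_\tau\mathbb E_{\rho_\tau}\sum_h\ell_\tau(x_h)\lesssim1$.
2. For $\nu,\nu'\in\mathcal K_\tau$, and at every state-action pair,
$$\|\delta(\theta)\|_{\Sigma_\tau}\le\tfrac1{16},\qquad\|\theta-\theta'\|_{\Sigma_\tau}\lesssim T^{1/4},\qquad\|\bar Z_h(\nu)\|_{\Sigma_\tau^{-1}}\lesssim T^{0.26}\ell_\tau(\phi_h).$$
3. For $\nu\in\mathcal K_{\tau+1}$, $\ \sum_{i\le\tau}\mathbb E_{\rho_i}\sum_h|V_\theta-V^\star|(s_h)\lesssim\sqrt T$.
4. The first $n$ probes have total suboptimality $\lesssim\sqrt n$, and $\mathbb E_\mu\bar V_{n+1}-V^\star\lesssim n^{-1/2}$. The total suboptimality of the later probes exceeds that of their roll-ins by $\lesssim\sqrt n$.

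*Proof.* Apply Lemma 6 step by step, conditioning on the current state and action, to three families: the cross terms of the losses in (T1), the squares $\langle Z_{i,h}(\nu),v\rangle^2$, and the summands of (T3). Here $\|v\|\le\beta$. Apply it probe by probe to $\sum_h\ell_i(x_{i,h})$ and to $\mathrm{sl}_i(\theta)\mathbf 1\{\nu\in\mathcal K_i\}$, both of which are nonnegative. We work on the resulting event. Lemma 2 then gives
$$\sum_\tau\mathbb E_\tau\sum_h\ell_\tau(x_h)\lesssim1.\tag{4}$$
Unlabelled sums below run over the probes before $\tau$.

*Test (T1).* Fix $h$ and put $\eta_i=(Q_{\theta'}-Q_{\theta^+})(s_{i,h},a_{i,h})$. For large $c$,
$$\mathrm{Loss}_h(\theta',\theta)-\mathrm{Loss}_h(\theta^+,\theta)=\sum\big(\eta_i^2+2\eta_i\xi_{i,h}(\theta)\big)\ge\tfrac12\sum\eta_i^2-\tfrac\beta2.$$
By Lemma 1, $\nu^\circ$ therefore passes (T1). Any hypothesis that passes has $\sum\mathcal E_h(\theta)^2\le3\beta$ for each $h$. Hence
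$$\|\delta(\theta)\|^2_{\Sigma_\tau}\le\beta^{-2}\big(4pB^2+3H\beta/\kappa^2\big)\le16^{-2}.$$

*Test (T2).* Suppose $\nu\in\mathcal K_{\tau-1}$ passes (T2). For $i<\tau$ we have $\nu\in\mathcal K_i$ and $\Sigma_i\preceq\Sigma_\tau$. The definition of $\bar Q_i$ gives
$$\sum_h\Big(\|U_\nu(s_{i,h},a_{i,h})\|_{\Sigma_\tau^{-1}}+\|U_\nu(s_{i,h})\|_{\Sigma_\tau^{-1}}\Big)\le\mathrm{sl}_i(\theta).$$
Each term is also $\lesssim1$. Since $\langle U_\nu,v\rangle=\langle\psi_\theta,Fv\rangle$, every $v$ with $\|v\|_{\Sigma_\tau}\le1$ satisfies
$$\sum\langle Z_{i,h}(\nu),v\rangle^2\lesssim\sqrt T,\qquad\|Fv-v\|_{\Sigma_\tau}\lesssim T^{1/4}.\tag{5}$$
By (5) and concentration, replacing $Z$ by $\bar Z$ changes the sum in (T3) by $\lesssim T^{1/4}$. In particular, if $\nu^\circ\in\mathcal K_{\tau-1}$ passes (T2), then it passes (T3).

If $\nu'\in\mathcal K_{\tau-1}$ also passes (T2), then $\sum|Q_\theta-Q_{\theta'}|(s_{i,h},a_{i,h})\le2\sqrt T$, because both functions lie below $\bar Q_i$. This gives $\|\theta-\theta'\|_{\Sigma_\tau}\lesssim T^{1/4}$.

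*Test (T3).* Suppose $\nu\in\mathcal K_{\tau-1}$ passes all three tests, and let $\|v\|_{\Sigma_\tau}\le1$. Apply Proposition 1 to $Fv$ to obtain $v'$, and put $u=Fv-v-v'$. Then $\|u\|\lesssim1$. With $x=\phi_h(s,a)$,
$$\langle\bar Z_h(\nu),v\rangle=f'(\langle x,\theta^+\rangle)\langle x,u\rangle+R(x),$$
where, by (5),
$$|R(x)|\le M\,|\langle x,\delta(\theta)\rangle|\,|\langle x,Fv-v\rangle|\lesssim T^{1/4}\|x\|^2_{\Sigma_\tau^{-1}}.$$
In particular $\sum|R(x_{i,h})|\lesssim T^{1/4}$.

Use (T3) with the vector $T^2u$, and note that $z\,\mathrm{clip}(T^2z)\ge\max\{0,|z|-T^{-2}\}$. We obtain $\sum|\langle x_{i,h},u\rangle|\lesssim T^{0.26}$. Lemma 2 gives $\|u\|_{W_\tau}\lesssim T^{0.26}$. Taking the supremum over $v$ proves part 2 whenever the members of $\mathcal K_\tau$ pass the tests. For $\tau=1$ the tests are vacuous, and the same argument applies.

*The envelope.* Suppose $\nu^\circ\in\mathcal K_\tau$ and part 2 holds at $\tau$. For each $\nu$,
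$$Q_\theta=\mathcal E_h(\theta)+\mathbb E[r_h+V_\theta(s_{h+1})\mid\cdot\,],\qquad U_\nu=\bar Z_h(\nu)+\psi_\theta+\mathbb E[U_\nu(s_{h+1})\mid\cdot\,].$$
Apply the triangle inequality to the hypothesis attaining $\bar Q_\tau$. This gives
$$Q_h^\star-T^{-4}\le\bar Q_{\tau,h}\le\mathcal T_h\bar Q_{\tau,h+1}+\mathrm{conf}_{\tau,h},$$
with $0\le\mathrm{conf}_{\tau,h}\lesssim\sqrt{\ell_\tau(\phi_h)}+T^{0.26}\ell_\tau(\phi_h)$.

Let $\bar\pi_\tau$ be greedy for $\bar Q_\tau$. Unrolling the inequality, $\bar Q_{\tau,h}-Q_h^{\bar\pi_\tau}$ is at most the expected sum of $\mathrm{conf}_\tau$ from step $h$ onward when $\bar\pi_\tau$ is followed. Put $c_\tau=\mathbb E_\tau\sum_h\mathrm{conf}_{\tau,h}+T^{-4}$.

The law of $(s_h,a_h)$ with switching time $h_0$ equals its law with switching time $\min\{h_0,h\}$. In the latter case, the rest of the probe follows $\bar\pi_\tau$. The same holds for $s_h$ with $\min\{h_0,h-1\}$. Each switching time has probability $1/(H+1)$, and $Q^{\bar\pi_\tau}\le Q^\star$. Therefore
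$$\mathbb E_\tau\,\mathrm{sl}_\tau(\theta^\circ)\le2H(H+1)c_\tau.$$

*Induction.* Suppose $\nu^\circ$ has passed all tests through time $\tau$. By (4) and Cauchy–Schwarz,
$$\sum_{i\le\tau}c_i\lesssim\sqrt n+T^{0.26}\lesssim T^{0.45}.$$
Concentration gives $\sum_{i\le\tau}\mathrm{sl}_i(\theta^\circ)\lesssim T^{0.45}$, which is below $\sqrt T$. So $\nu^\circ$ passes (T2) at time $\tau+1$, and hence passes all three tests. This proves parts 1 and 2.

For part 3, use
$$\sum_h|V_\theta-V^\star|(s_{i,h})\le\mathrm{sl}_i(\theta)+\mathrm{sl}_i(\theta^\circ)+HT^{-4},$$
together with (T2) and concentration for the slacks.

For part 4, write the suboptimality of a probe as $\mathbb E\sum_h[V^\star(s_h)-Q^\star(s_h,a_h)]$. The steps before the switch contribute at most $\Delta(\rho_\tau)$, and the remaining steps contribute at most $c_\tau$. The first $n$ probes follow $\bar\pi_\tau$ throughout. So their suboptimality and $\mathbb E_\mu\bar V_\tau-V^\star$ are both at most $c_\tau$. Since $\bar V_\tau$ is nonincreasing in $\tau$, averaging over $\tau\le n$ finishes the proof. ∎

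### B.2 One design round

Fix phase $j$, and index sets, matrices and $\ell$ by the round $t$, as in Algorithm 1. Define
$$\tilde V(\nu,s)=V_\theta(s)-\langle U_\nu(s),\delta(\theta)\rangle,\qquad e_{j-1}(\nu,s)=\langle U_\nu(s),\delta(\theta)-\hat\delta_{j-1}(\theta)\rangle.$$
For a function $w(\nu,s)$, let
$$\Psi_t(w)=\mathbb E_{s\sim\mu}\Big[\max_{\nu\in\mathcal K_t}(\tilde V+w)(\nu,s)-\tilde V(\nu^\circ,s)\Big].$$
This functional is convex and nondecreasing in $w$. It can only decrease when $\mathcal K_t$ shrinks. We measure the error inherited by phase $j$ by
$$\Phi_{j-1}=\Psi_1(3e_{j-1})+\Psi_1(-3e_{j-1}).$$
On the event of Lemma 3, choosing $\nu^\circ$ shows that $\Phi_{j-1}\ge0$ and $\mathbb E_g\Psi_t(45b_t)\ge0$. Finally, put
$$L=H\min\{d,2\ln A\},\qquad\bar\ell_t=\mathbb E_{\rho_t}\sum_h\ell_t(x_h),\qquad\bar q_t=\mathbb E_{\rho_t}\sum_h\min\big\{\alpha,\|\psi_t(s_h,a_h)\|^2_{S_{t-1}^{-1}}\big\}.$$

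**Lemma 4.** On the event of Lemma 3,
$$4\,\mathbb E_g\Psi_t(45b_t)+2\Delta(\rho_t)\le\Phi_{j-1}+360\sqrt{Lt\bar q_t/N}+\varepsilon_t,$$
where $0\le\varepsilon_t\lesssim T^{1/3}(\bar\ell_t+\bar q_t)+T^{-2}$.

*Proof.* The objective (2) equals $\tilde V+e+60b_t$, where $e=e_{j-1}$. Let $\hat\nu$ be its maximizer, which is a function of $(g,s_1)$. Put
$$\tilde\Delta=\mathbb E[\tilde V(\nu^\circ,s_1)-\tilde V(\hat\nu,s_1)],\qquad \Gamma=\mathbb E\,b_t(\hat\nu,s_1).$$
Then
$$\mathbb E_g\Psi_t(e+60b_t)=\mathbb E\,e(\hat\nu,s_1)+60\Gamma-\tilde\Delta,\qquad3\,\mathbb E\,e(\hat\nu,s_1)\le\Psi_t(3e)+\tilde\Delta.$$
Convexity gives $4\Psi_t(45b_t)\le3\Psi_t(e+60b_t)+\Psi_t(-3e)$. Combining these relations,
$$4\,\mathbb E_g\Psi_t(45b_t)+2\tilde\Delta\le\Phi_{j-1}+180\Gamma.\tag{6}$$

We now relate $\tilde\Delta$ and $\Gamma$ to real trajectories. By part 2 of Lemma 3 and the Lipschitz property of $f'$, every $\nu\in\mathcal K_t$ satisfies, pointwise,
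$$\|\psi_\theta-\psi_t\|_{\Sigma_t^{-1}}+\big|\mathcal E_h(\theta)-\langle\psi_t,\delta(\theta)\rangle\big|\lesssim T^{1/4}\ell_t(\phi_h).\tag{7}$$
Let $Y=\sum_h\psi_t(s_h,a_h)$. By (3), (7) and the bound on $\bar Z$,
$$\big\|U_{\hat\nu}(s_1)-\mathbb E[Y\mid g,s_1]\big\|_{\Sigma_t^{-1}}\lesssim T^{0.26}\,\mathbb E\Big[\sum_h\ell_t(x_h)\,\Big|\,g,s_1\Big].\tag{8}$$
Together with the first identity in (3), the bound (7) and Lemma 1, this yields
$$|\tilde\Delta-\Delta(\rho_t)|\lesssim T^{0.26}\bar\ell_t+T^{-3}.$$

Except with probability $T^{-10}$, we have $\|g\|_{\Sigma_t}\le\|g\|_{\Lambda_t}\lesssim1$. The exceptional event contributes at most $T^{-2}$ to the expectations below. So (8) gives
$$\Gamma\le\mathbb E\big[\langle Y,g\rangle+\|Y\|_{\Lambda_t^{-1}}\big],$$
up to an error $\lesssim T^{0.26}\bar\ell_t+T^{-2}$.

Split $Y=Y'+Y''$, where $Y'$ keeps the steps with $\|\psi_t\|^2_{S_{t-1}^{-1}}\le\alpha$. Then $Y'$ is a function of the trajectory alone, and $\mathbb E\|Y'\|^2_{\Lambda_t^{-1}}\le t\bar q_t/N$. By Lemma 7, it contributes at most
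$$(\sqrt L+1)\sqrt{t\bar q_t/N}\le2\sqrt{Lt\bar q_t/N}.$$
The expected number of steps in $Y''$ is at most $\bar q_t/\alpha$. By Cauchy–Schwarz, they contribute $\lesssim\sqrt{\bar\ell_t\bar q_t/\alpha}+T^{-2}$. Substitute these bounds into (6). ∎

### B.3 The estimator

Our high-probability events fail with total probability at most $T^{-4}$. On every outcome, $\|\hat\delta_j(\theta)\|\lesssim\sqrt N$. Hence the values of $\Phi$ and $\Psi$ that we use, averaged over $g$ where relevant, are at most $T$ in absolute value. We may therefore take unconditional expectations of our inequalities at an additive cost $O(T^{-3})$.

**Lemma 5.** $\ \mathbb E\Phi_j\le2\,\mathbb E\Psi_k(45b_k)+O(T^{-3})$.

*Proof.* We first compare the planned and realized designs, and then decompose the error.

*Coverage.* We show that, with high probability,
$$\Lambda_k\preceq8\hat\Lambda.\tag{9}$$
Take $v$ supported on one block, with $v^\top S_{k-1}v=1$. For $t<k$,
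$$\omega_t\langle\psi_t,v\rangle^2\le\alpha\,v^\top S_{t-1}v\le\alpha.$$
Apply Lemma 6, uniformly over $\|v\|^2\le\beta^2N$, to $\min\{\alpha,\omega_t\langle\psi_t,v\rangle^2\}$. Do this once for the design episodes and once for the collection episodes. The mean for a collection episode is the average of the first $k$ conditional means for the design episodes. Since $k\le N$, we get
$$1\le v^\top S_0v+\frac{4k}N\sum\omega\langle\psi,v\rangle^2+9\iota\alpha,$$
with $\iota$ as in Lemma 6. The last term is at most $1/2$. Thus
$$\tfrac NkS_{k-1}\preceq2\Sigma_k+8\sum\omega\psi\psi^\top,$$
which implies (9).

*The remainder.* Let $z=-\hat\Lambda^{-1}\sum\omega\psi\,\xi_h(\theta^\star)$. Then
$$\delta(\theta)-\hat\delta_j(\theta)=z+\hat\Lambda^{-1}\big(\Sigma_k\delta(\theta)-R_1-R_2\big),$$
where
$$R_1=\sum\omega\psi\big(\mathcal E_h(\theta)-\langle\psi,\delta(\theta)\rangle\big),\qquad R_2=\sum\omega\psi\big(\xi_h(\theta)-\xi_h(\theta^\star)\big).$$

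Let $\nu\in\mathcal K_{k+1}$. By Lemma 3, $\|\Sigma_k\delta(\theta)\|_{\Lambda_k^{-1}}\le1/16$. Since $S_{t-1}\preceq S_{k-1}$ for $t\le k$, every recorded step satisfies
$$\omega\|\psi\|_{\Lambda_k^{-1}}\le\sqrt{\alpha k/N}.$$
By part 1 of Lemma 3 and Lemma 6, the sum of $\ell_t(x_h)$ over the recorded steps is $\lesssim N/k$. So (7) gives
$$\|R_1\|_{\Lambda_k^{-1}}\lesssim T^{1/4}\sqrt{\alpha N/k}\lesssim T^{-1/120}.$$

The vector $R_2$ is a sum of centered terms. By part 3 of Lemma 3, one collection episode has $\mathbb E\sum_h(\xi_h(\theta)-\xi_h(\theta^\star))^2\lesssim\sqrt T/k$. Apply Lemma 6 uniformly over hypotheses and directions. It gives
$$\|R_2\|_{\Lambda_k^{-1}}\lesssim\sqrt{\alpha k/N}\Big(1+\sqrt{N\sqrt T/k}\Big)\lesssim T^{-1/12}.$$
With (9), these bounds show that $\|\delta(\theta)-\hat\delta_j(\theta)-z\|_{\Lambda_k}\le1$. All hypotheses used in the next phase lie in $\mathcal K_{k+1}$. Therefore
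$$\Phi_j\le\sum_\pm\Psi_k\big(\pm3\langle U,z\rangle+3\|U\|_{\Lambda_k^{-1}}\big).\tag{10}$$

*Gaussian comparison.* Set to zero each block of $z$ on which (9) fails. This changes nothing on the good event.

Condition on $k$ and on everything before the collection. Let $\mathcal F_h$ contain the internal randomness of all $N$ episodes, and their trajectories through $(s_h,a_h)$. Block $h$ of $\hat\Lambda$ and the earlier blocks of $z$ are $\mathcal F_h$-measurable. Given $\mathcal F_h$, the $N$ noises $\xi_h(\theta^\star)$ are independent, centered and bounded by $3$. Because $\omega\le1$, the outer products of their coefficient vectors sum to at most block $h$ of $8\Lambda_k^{-1}$.

By Lemma 8, each of $\pm3z$ is dominated in convex order by $\mathcal N(0,1080\Lambda_k^{-1})$, and hence by $45g$. Taking expectations in (10) and using the monotonicity of $\Psi_k$ proves the lemma. ∎

### B.4 Summing over phases

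Each update of a block of $S_t$ multiplies its determinant by $1+\min\{\alpha,\|\psi_t\|^2_{S_{t-1}^{-1}}\}$. Also $S_n\preceq T^3S_0$. Hence
$$\mathbb E\sum_{t\le n}\bar q_t\le6p\ln T,\qquad\mathbb E\sum_{t\le n}\varepsilon_t\lesssim T^{1/3}.$$

Let $\zeta=\sum_{i=n_0}^n1/i\ge(\ln T)/21$. Let $t'$ be either $k$ itself or a uniform draw from $\{1,\dots,k\}$. In both cases $t'$ is independent of the design stage, and
$$\Pr(t'=t)\le\frac2{\zeta\max\{t,n_0\}}.$$
It follows that $\mathbb E[t'\bar q_{t'}]\le252p$ and $\mathbb E\varepsilon_{t'}\lesssim T^{1/3}/n_0$.

Put $\varphi_j=\mathbb E\Phi_j$ and $m_j=360\sqrt{252pL/N_j}+T^{-0.51}$. Lemma 4 at $t'=k$, together with Lemma 5, gives
$$\varphi_j\le\tfrac12(\varphi_{j-1}+m_j).$$
Lemma 4 at the uniform index shows that the same right side bounds the expected regret of one collection episode. Since $m_i\le2^{(j-i)/2}m_j$ for $i\le j$, the recursion gives
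$$\varphi_j\le2^{-j}\varphi_0+2m_j.$$

Initially $e_0=\langle U_\nu,\delta(\theta)\rangle$. By part 2 of Lemma 3, $\tilde V\pm3e_0$ lies below the envelope $\bar V_{n+1}$ obtained from the first $n$ probes. Part 4 then gives $\varphi_0\lesssim n^{-1/2}$.

By Lemma 4 and Cauchy–Schwarz, $\mathbb E\sum_{t\le n}\Delta(\rho_t)$ is at most $n\varphi_{j-1}$ plus a term $\lesssim\sqrt n$. This bounds the regret of the design episodes. By part 4 of Lemma 3, it also bounds the regret of their probes, up to a total $\lesssim\sqrt n$. Finally $N_j2^{-j}\varphi_0=n\varphi_0\lesssim\sqrt n$. Adding everything,
$$\mathrm{Reg}(T)\le O\Big(\sum_{j\le J}N_jm_j\Big)+T^{0.46}=O\big(\sqrt{pLT}+T^{0.49}\big).$$
Since $pL=dH^2\min\{d,2\ln A\}\ge1$, Theorem 1 follows. ∎

## Appendix C. Proof of Theorem 2

All three constructions use the following form of Assouad's method. The instance is indexed by independent uniform signs $\sigma_i$. Rewards are *payments* in $\{\pm1\}$, with means in $[-1/2,1/2]$. In each episode, randomness independent of the learner and of $\sigma$ determines a number $n_i$ of payments that involve coordinate $i$. Before those payments, the learner chooses a sign $a_i$. This sign contributes $\epsilon a_i\sigma_i$ to the mean of each of them.

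Suppose $\mathbb En_i\le\bar n$ for all $i$, and set $\epsilon=1/(4\sqrt{T\bar n})$. Flipping $\sigma_i$ changes one payment's law by at most $16\epsilon^2/3$ in Kullback–Leibler divergence. So it changes the law of the preceding episodes by at most $1/3$.

By Pinsker's inequality, $a_i\ne\sigma_i$ with probability at least $1/4$, even given the current episode's exogenous randomness. A wrong sign costs $2\epsilon$ per payment. Hence some instance has
$$\mathrm{Reg}(T)\ge\frac18\sqrt{T/\bar n}\,\sum_i\mathbb En_i.\tag{11}$$
For polynomially large $T$, the value of $\epsilon$ is small enough that all the required bounds on means and values hold. Unused actions duplicate other actions, and unused feature coordinates are zero.

**Part 1.** Let $k=\min\{d-1,\lfloor\log_2A\rfloor\}$ and $m=\lfloor(d-1)/k\rfloor$. At every step the state is a fresh uniform context $b\in\{1,\dots,m\}$. Action $a\in\{\pm1\}^k$ has feature $(e_b\otimes a,1)$ and earns a payment of mean $\epsilon\langle\sigma_{h,b},a\rangle$.

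This is a linear MDP. Here $\bar n=1/m$ and $\sum_i\mathbb En_i=Hk$. So (11) gives $Hk\sqrt{mT}/8=\Omega(H\sqrt{dkT})$.

**Part 2.** Let $w=\lfloor H/4\rfloor$, $l=\lfloor\log_2A\rfloor$, $k=wl$ and $m=\lfloor d/(5k)\rfloor\ge1$. An episode draws one uniform context $b\in\{1,\dots,m\}$. The learner then writes a word of $w$ blocks, each consisting of $l$ signs.

A writing state is $(b,i,y)$, where $i\le w+1$ and the blocks of $y\in\{0,\pm1\}^k$ before block $i$ are filled. The episode starts at $(b,1,0)$. An action fills block $i$ and produces a word $y'$; when $i=w+1$ it leaves $y'=y$. There is no reward for writing.

With probability $1/w$, the next state is the paying state $(b,y')$. Otherwise it is $(b,\min\{i+1,w+1\},y')$. A paying state $(b,y)$ is absorbing and makes a payment of mean $\epsilon\langle\sigma_b,y\rangle$ at every step.

Use the feature $(e_{b,i},e_b\otimes y',0,0)$ at writing pairs and $(0,0,e_b\otimes y,1)$ at paying pairs. The dimension is $m(w+1)+2mk+1\le d$.

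For a parameter $(c,v,v',c')$, the greedy value of a writing state is $c_{b,i}+\langle v_b,y\rangle+\|v_{b,i}\|_1$. Here $v_{b,i}$ is block $i$ of $v_b$, and $v_{b,w+1}=0$. The value of a paying state is $\langle v_b',y\rangle+c'$. So the backup at a writing pair is a constant depending on $(b,i)$, plus
$$\big\langle(1-1/w)v_b+v_b'/w,\;y'\big\rangle.$$
The backup at a paying pair is $\langle\epsilon\sigma_b+v_b',y\rangle+c'$. Both are linear in the features, so Assumption 2 holds.

The switch to a paying state occurs at a step in $[w,2w]$ with probability at least $e^{-1}(1-e^{-1})>1/5$. In that case the whole word has been written, and at least $H/2$ payments follow. Thus $\sum_i\mathbb En_i\ge kH/10$, and we may take $\bar n=H/m$. Now (11) gives
$$\Omega(k\sqrt{mHT})=\Omega(H\sqrt{dT\ln A}).$$

**Part 3.** Modify the last construction so that a paying state pays once and then moves to an absorbing state with zero feature and zero reward. Replace the payment $r$ by $(1+r)/2$.

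Completeness is preserved, and the total reward lies in $[0,1]$. Now $\bar n=1/m$ and $\sum_i\mathbb En_i\ge k/5$. Half of the bound (11) is $\Omega(k\sqrt{mT})=\Omega(\sqrt{dHT\ln A})$. ∎

## Appendix D. Tail and comparison inequalities

**Lemma 6 (Uniform Freedman inequality).** Let $X_i(\nu,u)$, for $i\le T^2$, be adapted to a filtration. Suppose $|X_i|\le R$ with $R\in[T^{-1},T]$. Let $\nu$ range over the hypotheses and $u$ over a subset of the ball of radius $T^{10}$ in $\mathbb R^{2p}$. Suppose $X_i$ is $T^{10}$-Lipschitz in $u$, and write $\mathbb E_i$ for expectation given the past.

For some $\iota=O(p^2\ln T)$, with probability at least $1-T^{-7}$, for all $t,\nu,u$,
$$\Big|\sum_{i\le t}(X_i-\mathbb E_iX_i)\Big|\le\sqrt{\iota\sum_{i\le t}\mathbb E_iX_i^2}+\iota R.$$
If $X_i\ge0$, then each of $\sum X_i$ and $\sum\mathbb E_iX_i$ is at most twice the other plus $3\iota R$.

*Proof.* Apply the inequality of Freedman (1975) for each $t$, each $\nu$, each point of a $T^{-20}$-net, and each dyadic variance level between $R^2$ and $T^2R^2$. Take a union bound, and extend from the net by the Lipschitz property. The last claim follows from $\mathbb E_iX_i^2\le R\,\mathbb E_iX_i$ and the arithmetic-geometric mean inequality. ∎

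**Lemma 7 (Selection through actions).** Let $g\sim\mathcal N(0,\Lambda^{-1})$ in $\mathbb R^p$, and play one episode with a policy that may depend on $g$. For any bounded function $Y\in\mathbb R^p$ of the trajectory,
$$\mathbb E\langle Y,g\rangle\le\sqrt{\min\{p,2H\ln A\}\;\mathbb E\|Y\|^2_{\Lambda^{-1}}}.$$

*Proof.* The bound with $p$ is Cauchy–Schwarz. For the other bound, note that given $g$, the trajectory law has density at most $A^H$ relative to uniform play. Under uniform play, the trajectory is independent of $g$. Hence for all $\eta>0$,
$$\mathbb E\exp\Big(\eta\langle Y,g\rangle-\tfrac{\eta^2}2\|Y\|^2_{\Lambda^{-1}}\Big)\le A^H.$$
Apply Jensen's inequality and optimize over $\eta$. ∎

**Lemma 8 (Convex comparison).** Let $(\mathcal F_h)$ be a filtration, and let $z_h=\sum_ic_{i,h}\xi_{i,h}$ be $\mathcal F_{h+1}$-measurable. Suppose the vectors $c_{i,h}$ are $\mathcal F_h$-measurable, with $\sum_ic_{i,h}c_{i,h}^\top\preceq C_h$ for deterministic matrices $C_h$. Suppose that, given $\mathcal F_h$, the $\xi_{i,h}$ are independent, centered and bounded by $3$. Then every convex Lipschitz function $G$ satisfies
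$$\mathbb EG\Big(\sum_hz_h\Big)\le\mathbb EG(\gamma),\qquad\gamma\sim\mathcal N\Big(0,15\sum_hC_h\Big).$$

*Proof.* A centered variable in $[-3,3]$ is dominated in convex order by a uniform variable on $\{\pm3\}$. The latter is the conditional mean of $\mathcal N(0,9\pi/2)$ given its sign, so it is dominated by that Gaussian.

Condition on $\mathcal F_H$ and replace the last step's noises by such Gaussians, one at a time. Adding independent centered Gaussian noise can only increase the expectation of a convex function. So we may replace $z_H$ by an independent $\mathcal N(0,15C_H)$ vector. Averaging over this vector leaves a convex function of $z_1+\dots+z_{H-1}$. Repeat backward in $h$. ∎
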